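# HOW GOOD CAN A CONVEX DECISION LOSS BE? AN ORDER BARRIER FOR PREDICT-THEN-OPTIMIZE AND THE OPTIMALITY OF SPO+

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decision-focused training is meant for misspecified cost models, yet the consistency of its standard convex loss, SPO+, requires a correct model. We determine how close a convex loss can come to the best policy in a misspecified linear model. Let the mean cost depart smoothly from the model by $\eta$, and let the noise be symmetric and of size $\sigma$, both small. Least squares can exceed the best regret in the model by order $\eta^2$. We prove that, on every polytope, SPO+ exceeds it by at most order $\eta^2(\eta+\sigma)^4$. We also prove that no convex loss has a better worst case, even one designed with knowledge of the polytope, $\eta$ and $\sigma$. The upper bound starts from an identity: the gradient of the SPO+ risk is a central difference of a function whose derivative is the gradient of the regret. For binary decisions, SPO+ is the only convex loss whose gradient has the smallest error constant. The barrier concerns a single fit: repeated SPO+ fits on shrunken costs approach the best policy in the model to any accuracy, even under skewed noise.

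## 1 INTRODUCTION

A dispatcher predicts travel times from weather and traffic readings, then takes the route that is shortest under the prediction. What matters is the regret, the time lost against the route that was in fact shortest. A linear model of travel times will be somewhat wrong, so the dispatcher should want the linear model of least regret.

Two fits are in common use, and neither targets that model. Least squares ignores the routes. The SPO+ loss (Elmachtoub & Grigas, 2022) accounts for them, but through a convex surrogate. It is consistent when the model is correct and the noise symmetric, a case in which least squares already does well (Hu et al., 2022). Under misspecification it can miss the best policy (Gupta & Huang, 2024), although it is among the strongest methods on misspecified benchmarks (Tang & Khalil, 2024).

Anonymous (2026) tests whether least squares and a smoothed SPO+ have the same population target, and uses the statistic to shrink one fit toward the other. Those guarantees measure distance to the surrogate's target. They become guarantees on regret under that paper's Assumption R, which says that this target agrees to first order with the target of the regret. The paper reports that the assumption fails numerically. This leaves two questions. How much regret does the SPO+ target give away? Would another convex loss give away less?

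We answer both. For misspecification $\eta$ and noise $\sigma$, the worst-case excess over the best regret in the model has the following order.

| Population fit | Excess regret |
|---|---|
| Least squares | $\eta^2$ |
| SPO+, with no tuning | $\eta^2(\eta+\sigma)^4$ |
| Best convex loss, tuned to the polytope, $\eta$ and $\sigma$ | $\eta^2(\eta+\sigma)^4$ |

The reason lies at the boundaries between decisions. The gradient of the regret reads the prediction error on those boundaries only. Convexity forces a loss to average the error over a band as wide as the residuals. SPO+ uses a band of that width, and its factor 2, in $2\hat c-c$, centres the band on the boundary.

**Contributions.** (1) An identity relating the gradients of SPO+ and of the regret (Section 3.1). (2) A bound on the regret of SPO+ against the globally best policy of a misspecified model, with versions for skewed noise and finite samples (Section 3.2). (3) A matching lower bound for all convex losses on every polytope (Section 3.3). (4) The optimal error constant for binary decisions, attained only by SPO+ (Section 3.4). (5) A sequence of convex fits that passes the barrier (Section 3.5). Proofs are in Appendix A.

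## 2 SETTING

After seeing a context $z$, we choose a point of a polytope $X\subset\mathbb R^d$ with unknown cost vector $c$. Let $x^*(w)$ be a vertex minimising $w\cdot x$, with ties broken by a fixed linear functional that separates the vertices. Put
$$h(w)=-\min_{x\in X}w\cdot x,\qquad \nabla h(w)=-x^*(w).$$
Thus $h$ is convex, $\nabla h$ is a subgradient, and $h(w)=w\cdot\nabla h(w)$. The model predicts $\Phi(z)\theta$, where $\theta\in\mathbb R^q$ and $\Phi$ is a smooth matrix function.

**The two risks.** The regret and the SPO+ risk are
$$R(\theta)=\mathbb E[h(c)-c\cdot\nabla h(\Phi\theta)],\qquad S(\theta)=\mathbb E\,\ell_+(\Phi\theta,c),$$
where $\ell_+(a,c)=h(2a-c)-(2a-c)\cdot\nabla h(c)$. The *excess regret* is
$$\mathcal E(\theta)=R(\theta)-\inf_{\mathbb R^q}R.$$
A *convex loss* is any locally bounded Borel function $\ell(a,c)$ that is convex in the prediction $a$.

**Misspecification and noise.** A *design* consists of $X$, $\Phi$, a parameter $\theta_0$ and a smooth compactly supported density $p_0$. Write $m_0=\Phi\theta_0$. Let $\|v\|$ be the largest supremum norm of a partial derivative of $v$ of order at most seven, on a fixed ball containing the support of $p_0$ in its interior.

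The class $\mathcal P(\eta,\sigma)$ consists of the laws in which $z$ has density $(1+b)p_0$ and
$$c=m_0(z)+g(z)+e(z,\xi),\qquad \|b\|\le\tfrac12,\quad \|g\|\le\eta,\quad \|e(\cdot,\xi)\|\le\sigma .$$
Here $\xi$ is independent of $z$, $\mathbb E_\xi e(z,\xi)=0$, and:

**(N)** For every $z$, the noise $e(z,\xi)$ is symmetric and its covariance is at least $\kappa\sigma^2I$.

The constant $\kappa\in(0,1/(4d)]$ is fixed. The noise may be discrete or heteroskedastic. We write $m=m_0+g$ and $\tau=\eta+\sigma$.

**Regular designs.** A design is *regular* if it satisfies two conditions.

**(T)** For $z\in\operatorname{supp}p_0$, let $F$ be the optimal face for $m_0(z)$ and $P_F$ the orthogonal projector on its direction space. Then $P_FDm_0(z)$ has rank $\dim F$.

**(I)** We have $q\ge2$, the decision $x^*(m_0)$ is not almost surely constant, and the matrix $W=\nabla_\theta^2\int h(\Phi\theta)p_0\,dz$ at $\theta_0$ has kernel $\mathbb R\theta_0$.

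Condition (T) says that contexts cross decision boundaries transversally, and it implies that $W$ exists (Lemma A1). By Sard's theorem it holds for almost every intercept of $m_0$, however few the features. Condition (I) says that decisions identify $\theta_0$ up to scale.

**Affine designs.** In an *affine* design, $X$ is any full-dimensional polytope, $z=(u,y)\in\mathbb R^d\times\mathbb R$, and
$$\Phi\theta=Au+\alpha+\beta y,\qquad m_0=u.$$
The density $p_0$ is even in $y$ and positive on $\{|u|\le1,|y|\le1\}$. Full dimension loses nothing, since costs can be projected on the direction space of $X$. Every affine design is a product of regular ones (Lemma A3).

Throughout, $C$ and $\gamma$ denote large and small positive constants that depend only on the design and $\kappa$.

## 3 THE RESULTS

### 3.1 SPO+ IS A CENTRAL DIFFERENCE

**Lemma 1.** *Assume (T), let $\tau$ be small, and let $\theta$ be near $\theta_0$. With $a=\Phi\theta$, define*
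$$G(t)=\mathbb E\big[\Phi^\top\nabla h\big(a+t(a-c)\big)\big].$$
*Then, whether or not (N) holds,*
$$\nabla R(\theta)=G'(0),\qquad \tfrac14\nabla S(\theta)=\frac{G(1)-G(-1)}2 .$$

In words: the two gradients differ by the error of a central difference, which is of third order in the residual $a-c$. Symmetric noise has no third moment, so an error of order $\eta\tau^2$ remains.

### 3.2 THE REGRET OF SPO+

**Theorem 1 (upper bound).** *Let the design be regular or affine. There is $\tau_0>0$ such that the following hold for $\tau\le\tau_0$.*

*(a) Under every law in $\mathcal P(\eta,\sigma)$, every minimiser $\hat\theta$ of $S$ satisfies*
$$\mathcal E(\hat\theta)\le C\eta^2(\eta+\sigma)^4 .$$
*A minimiser exists when $\sigma>0$.*

*(b) If (N) is dropped, every minimiser satisfies $\mathcal E(\hat\theta)\le C(\eta+\sigma)^6$.*

*(c) Take $n$ independent observations from a law in $\mathcal P(\eta,\sigma)$ with $\eta\le\sigma$ and $\sigma>0$. If $L\ge1$ and $n\ge CL\sigma^{-4}$, then with probability at least $1-e^{-L}$ every empirical SPO+ minimiser $\hat\theta_n$ satisfies*
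$$\mathcal E(\hat\theta_n)\le C\big(\eta^2\sigma^4+L/n\big).$$

In words: ordinary SPO+ solves the nonconvex regret problem globally, up to a term of sixth order. The theorem needs more than Lemma 1. The regret is flat in the scale of $\theta$, the SPO+ risk is nearly flat in it, and a change of scale moves the difference off centre. Most of the proof controls this effect.

### 3.3 THE BARRIER

**Theorem 2 (lower bound).** *Fix an affine design. For every sufficiently small $\eta>0$ and every $\sigma\ge0$ there is a law $P^\circ\in\mathcal P(\eta,\sigma)$ with the following property. Let $\ell$ be any convex loss and let $\mu\ge0$. Suppose that*
$$\mathbb E\,\ell(\Phi\theta,c)+\mu|\theta|^2\tag{1}$$
*attains its minimum under $P^\circ$. Then under some $P\in\mathcal P(\eta,\sigma)$, which differs from $P^\circ$ at most in the density of $z$, (1) has a minimiser $\hat\theta$ with*
$$\mathcal E(\hat\theta)\ge\gamma\,\eta^2\min\{\eta+\sigma,1\}^4 .$$
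*The constant $\gamma$ does not depend on $\ell$, $\mu$, $\eta$ or $\sigma$.*

In words: changing the convex loss cannot improve the order in Theorem 1(a). No consistency, smoothness or homogeneity of the loss is assumed. For $\mu>0$ the minimiser exists and is unique, so the bound does not depend on a bad choice among minimisers.

For small positive $\eta$ and $\sigma$, the two theorems give, in every affine design,
$$\inf_{\ell}\ \sup_{P\in\mathcal P(\eta,\sigma)}\ \sup_{\hat\theta\in\arg\min\mathbb E_P\ell}\mathcal E(\hat\theta)\ \asymp\ \eta^2(\eta+\sigma)^4 .$$
The infimum is over convex losses whose risk attains its minimum throughout the class. SPO+ attains this order at all such $(\eta,\sigma)$ simultaneously.

### 3.4 THE BEST CONSTANT

Take $X=[0,1]$, a cost $c$ with density $f$, and the prediction $c+r$. The derivative of the regret in $r$ is $rf(-r)$. Let $\ell'$ be the right derivative of a convex loss in its first argument. Its *error constant* $K(\ell)$ is the smallest $K$ such that
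$$\Big|\int\ell'(c+r,c)f(c)\,dc-rf(-r)\Big|\le K|r|^3\sup|f''|\tag{2}$$
for all $r\in\mathbb R$ and all smooth compactly supported densities $f$. It is infinite if no such $K$ exists.

**Theorem 3.** *Every convex loss has $K(\ell)\ge1/6$. Equality holds if and only if $\ell(\cdot,c)-\ell_+(\cdot,c)/4$ is constant for almost every $c$.*

In words: asking for the most accurate convex approximation to the regret gradient singles out SPO+.

### 3.5 PASSING THE BARRIER BY REFITTING

Let $\theta_E$ be the least-squares target and $\mathcal H$ the hyperplane through $\theta_E$ orthogonal to it. Fix $t\in(0,1]$. Start from an SPO+ minimiser $\theta^{(1)}$, rescaled to lie in $\mathcal H$, and repeat:

1. Replace $c$ by $\Phi\theta^{(j)}+t(c-\Phi\theta^{(j)})$.
2. Take a minimiser $\tilde\theta$ of the SPO+ risk for these costs, rescaled to lie in $\mathcal H$.
3. Set $\theta^{(j+1)}=\theta^{(j)}+(\tilde\theta-\theta^{(j)})/t$.

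**Theorem 4.** *In a regular design with $\tau$ small, and without (N), every such sequence satisfies*
$$\mathcal E(\theta^{(j)})\le(C\tau)^{2j+4}+Ct^4\tau^6 .$$

In words: shrinking the residuals narrows the band, and extrapolation restores the length of the step. Each further fit gains two orders, down to a floor that vanishes with $t$.

## 4 CONSEQUENCES

### 4.1 Does SPO+ collect the available gain?

Almost all of it, when the noise is small. The most that any training method can gain over least squares within the model is $\mathcal E(\theta_E)$. By Theorem 1, SPO+ gains at least $\mathcal E(\theta_E)-C\eta^2\tau^4$.

The available gain can be of order $\eta^2$. In an affine design take $b=0$ and $g=\gamma\eta\,y\chi(u)v$. Here $v$ is a unit vector and $\chi\ge0$ is a bump supported in the unit ball, inside the open region where one vertex is optimal. For small $\eta$ this changes no optimal decision, so $\theta_0$ minimises the regret. The least-squares coefficient of $y$ is $\gamma\eta v\,\mathbb E[y^2\chi]/\mathbb E y^2$, and Lemma A2 gives $\mathcal E(\theta_E)\asymp\eta^2$. This is the worst case, since $|\theta_E-\theta_0|\le C\eta$ always.

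### 4.2 What does decision adequacy certify?

It certifies near-optimality in the whole model. If least squares and SPO+ have the same target, which is the unsmoothed null of Anonymous (2026), then no parameter improves on least squares by more than $C\eta^2\tau^4$. Skewed noise can separate the targets when the mean is correct, but following SPO+ then costs at most $C\sigma^6$.

### 4.3 Can Assumption R be repaired?

Not uniformly, by any choice of convex loss. In the local regime $\eta=n^{-1/2}$, the role of that assumption is to make $n\mathcal E$ vanish at the surrogate's target. At a fixed small $\sigma$, the worst case of $n\mathcal E$ stays above $\gamma\sigma^4$ for every convex loss, including smoothed SPO+ at any prescribed scale. For SPO+ it is eventually at most $C\sigma^4$.

### 4.4 What does smoothing cost?

Smoothing by perturbation acts as noise. Replace $h(w)$ by $\mathbb E h(w+\epsilon Z)$, with $Z$ uniform on the unit ball. Up to a function of $c$, the resulting loss is $\mathbb E_Z\ell_+(a,c+\epsilon Z)$. Theorem 1 bounds its excess regret by $C\eta^2(\tau+\epsilon)^4$, so every scale $\epsilon=O(\tau)$ keeps the optimal order.

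## 5 RELATED WORK

**Guarantees for SPO+.** Elmachtoub & Grigas (2022) prove that SPO+ bounds the regret from above and is Fisher consistent under symmetry. Liu & Grigas (2021) and Ho-Nguyen & Kılınç-Karzan (2022) give calibration inequalities. These compare with the Bayes policy, so they include the approximation error of the model, which can be of order $\eta^2$ here. They therefore cannot separate SPO+ from least squares. We know of no earlier bound of smaller order for SPO+, and of no matching lower bound over convex losses.

**Misspecified models.** Elmachtoub et al. (2025) and Lan et al. (2025) compare two-stage fitting with minimisation of the decision loss itself. Gupta & Huang (2024) and Bennouna et al. (2025) obtain best-in-class guarantees with nonconvex surrogates. The closest idea to Lemma 1 is due to Gupta & Huang, who write the decision loss as a directional derivative and construct losses from its finite differences. We use their derivative formula, and show that SPO+ already is a central difference at the level of gradients. Ziliaskopoulos et al. (2026) derive the quadratic expansion of the regret and its representation on the walls of the normal fan, used in Lemma A3. Averaging over a band around a decision boundary goes back to Horowitz (1992).

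**Limits of convexity.** In classification, Ben-David et al. (2012) show that the hinge loss is optimal among convex surrogates, up to a factor two, for bounds in terms of margin error. Our benchmark is the best regret itself. Theorems 2 and 3 resemble the barrier of Dahlquist (1963), under which A-stable linear multistep methods have order at most two and the trapezoidal rule has the best constant. Testing a positive kernel against a square is the classical device of Korovkin (1960). The inequality for nonnegative functions in our upper bound is that of Glaeser (1963). Changing the noise level and extrapolating, as in Section 3.5, recalls Cook & Stefanski (1994).

## 6 LIMITATIONS AND WHAT CHANGES IN PRACTICE

**What the upper bounds cover.** They concern linear models, smooth compactly supported contexts, and small bounded residuals. The constants and the threshold $\tau_0$ depend on the design. Theorem 4 is a population statement. We prove no upper bound for entropic smoothing and report no experiments.

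**What the barrier covers.** It applies to a loss of the prediction and the cost, fixed before the law is revealed. It does not apply to losses that use the context or an earlier fit. The exact constant is proved for binary decisions only.

**What changes in practice.** In this regime a new convex surrogate can improve the worst case of SPO+ by a constant factor at most. How much of the available gain a convex fit is sure to collect depends on the size of the residuals. When the noise is large, Theorem 2 leaves every convex loss with the order $\eta^2$ of least squares. Further gains must come from elsewhere, such as refitting or a nonconvex objective.

## A STATEMENTS AND PROOFS

In a regular design we rescale $\Phi$ so that $|\theta_0|=1$.

### A.1 Smoothness, and the proof of Lemma 1

**Lemma A1.** *Under (T) there is $r_0>0$ such that the following hold for functions $a$ with $\|a-m_0\|<r_0$. The cost $a(z)$ has a unique optimal vertex for almost every $z\in\operatorname{supp}p_0$. If $H$ is $h$ or a coordinate of $\nabla h$, and $\varphi$ is a scalar weight, then $I(a)=\int H(a)\varphi p_0\,dz$ is $C^6$ along every finite-dimensional family of perturbations, and*
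$$|D^jI(a)[v_1,\dots,v_j]|\le C\|\varphi\|\,\|v_1\|\cdots\|v_j\|,\qquad j\le6 .$$

*Proof.* Fix $z_0\in\operatorname{supp}p_0$, with optimal face $F$ and $x_0\in F$. For $w$ near $m_0(z_0)$ all optimal vertices lie in $F$. There $h(w)=-w\cdot x_0+h_F(P_Fw)$, where $h_F$ is the function $h$ of the polytope $F-x_0$. The linear term is harmless, and it is the only term when $F$ is a vertex.

By compactness and a partition of unity, it suffices to treat $\int\tilde H(V)\Omega\,dz$, where $\tilde H$ is $h_F$ or a coordinate of $\nabla h_F$, the weight $\Omega$ is supported near $z_0$, and
$$V=P_F\Big(a+\sum_it_iv_i\Big)\in\mathbb R^{\dim F}.$$
By (T), $DV\,DV^\top$ is uniformly invertible on this neighbourhood if it and $r_0$ are small. Preimages of hyperplanes under $V$ are then null, which proves the claim about ties.

Put $Y_i=DV^\top(DV\,DV^\top)^{-1}P_Fv_i$, so that $DV\,Y_i=\partial_{t_i}V$. For smooth $\tilde H$, and a weight that may depend on $t$, integration by parts gives
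$$\partial_{t_i}\int\tilde H(V)\,\Omega\,dz=\int\tilde H(V)\big(\partial_{t_i}\Omega-\operatorname{div}(\Omega Y_i)\big)\,dz .$$
Our $\tilde H$ is locally bounded and continuous off finitely many hyperplanes. Mollify it and apply dominated convergence to the identity integrated in $t_i$. The identity persists, and its right side is continuous in $t$. Six iterations use at most seven derivatives of $V$, and give bounded weights when $\|\varphi\|=\|v_i\|=1$. Multilinearity gives the stated bound. □

We apply this lemma for each $\xi$ and then average. For a parameter $\theta$ put
$$a=\Phi\theta,\qquad \rho=a-c,\qquad f(t)=\mathbb E\,h(a+t\rho).$$
The function $f$ is convex. While $a+t\rho$ stays in the ball of Lemma A1,
$$|f^{(j)}(t)|+|G^{(j)}(t)|\le C\sup_\xi\|\rho\|^j,\qquad 1\le j\le6.\tag{3}$$
Since $f'(t)=\mathbb E[\rho\cdot\nabla h(a+t\rho)]$ and $h(w)=w\cdot\nabla h(w)$,
$$R(\theta)=f(-1)-f(0)+f'(0)=\int_{-1}^0(1+t)f''(t)\,dt,\tag{4}$$
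$$S(\theta)=f(1)-f(-1)-2f'(-1)=\int_{-1}^1(1-t)f''(t)\,dt.\tag{5}$$

*Proof of Lemma 1.* We have $\nabla_\theta f(t)=(1+t)G(t)$. Differentiating (4) gives $\nabla R=-G(0)+G(0)+G'(0)$. Differentiating (5) gives $\nabla S=2G(1)-2G(-1)$. □

### A.2 The geometry of the regret

Up to an additive constant, $R$ depends only on $b$ and $g$. It is invariant under positive scaling of $\theta$.

**Lemma A2.** *In a regular design there is $r_1>0$ such that the following hold for small $\eta$, with $\Sigma=\{\theta_0+D:D\perp\theta_0,\ |D|\le r_1\}$.*

*(a) Near $\theta_0$, $\nabla^2R(\theta)=W_b+O(\eta+|\theta-\theta_0|)$, where $W_b\succeq W/2$ does not depend on $g$.*

*(b) Every $\theta$ with $\mathcal E(\theta)\le\gamma$ is a positive multiple of a point of $\Sigma$.*

*(c) $R$ has a global minimiser $\theta_*\in\Sigma$ with $|\theta_*-\theta_0|\le C\eta$, and on $\Sigma$*
$$\mathcal E(\theta)\asymp|\theta-\theta_*|^2\asymp|\nabla R(\theta)|^2 .$$

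*Proof.* Let $R_0$ be the regret for $c=m_0$, and let $V_b(\theta)=\int h(\Phi\theta)(1+b)p_0$. Lemma 1 gives $\nabla R_0(\theta)=\nabla^2V_b(\theta)(\theta-\theta_0)$. Hence $\nabla R_0(\theta_0)=0$ and $\nabla^2R_0(\theta_0)=\nabla^2V_b(\theta_0)=:W_b$. Since $V_b-V_0/2$ is convex, $W_b\succeq W/2$.

Up to a constant, $R-R_0=-\mathbb E[g\cdot\nabla h(\Phi\theta)]$. This is $O(\eta)$ for all $\theta$. By Lemma A1 its derivatives near $\theta_0$ are $O(\eta)$, and the third derivatives of $R_0$ are bounded. This proves (a). Choose $r_1$ so small that Lemma A1 applies on $\Sigma$ and $R$ is uniformly strongly convex there.

For (b), consider
$$U(\theta)=\int\big[h(\Phi\theta)-\Phi\theta\cdot\nabla h(m_0)\big]p_0 .$$
It is convex, nonnegative and zero at $\theta_0$, where its Hessian is $W$. If $U(\theta)=0$, then $U$ vanishes on the segment from $\theta_0$ to $\theta$, so $\theta\in\mathbb R\theta_0$ by (I). Also $U(-\theta_0)=\int[h(m_0)+h(-m_0)]p_0>0$. Therefore
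$$U(\theta)\ge\gamma\quad\text{for unit vectors outside the cone over }\Sigma.\tag{6}$$

The integrand of $U$ vanishes where $x^*(\Phi\theta)=x^*(m_0)$. So outside the cone these decisions differ with probability at least $\gamma$. The same holds at $\theta=0$ by (I). The gap between the two best vertices for $m_0$ is almost surely positive, so $R_0\ge\gamma$ outside the cone. For small $\eta$ this proves (b).

Strong convexity on $\Sigma$ and $|\nabla R(\theta_0)|\le C\eta$ now give (c). The full gradient is comparable to its component along $\Sigma$ because $\theta\cdot\nabla R(\theta)=0$. □

**Lemma A3.** *After a linear change of coordinates, an affine design is a product of regular designs with separate parameters. Both $R$ and $S$ are sums over the factors.*

*Proof.* For an edge $F$, let $\nu_F$ be its unit direction, $|F|$ its length, and $N_F\subset\nu_F^\perp$ the cone of costs for which all of $F$ is optimal. Across this wall $\nabla h$ jumps by $|F|\nu_F$. As a distribution,
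$$\nabla^2h=\sum_F|F|\,\nu_F\nu_F^\top\times(\text{surface measure on }N_F).\tag{7}$$

Split $\mathbb R^d$ into as many nonzero direct summands as possible, subject to each edge direction lying in a summand. In adapted coordinates (7) is block diagonal. So $h$ is a sum over blocks and $X$ is a product. The tie-breaking rule and both risks separate.

In one factor, write $u$ for its own cost coordinates and $y$ for all other features. Condition (T) holds because $m_0=u$. Let $Au+\alpha+By$ represent a vector in $\ker W$. By (7), $\nu_F\cdot(Au+\alpha+By)$ vanishes on a relatively open subset of $\{\nu_F\cdot u=0\}$. Hence
$$\nu_F\cdot\alpha=0,\qquad B^\top\nu_F=0,\qquad A^\top\nu_F\in\mathbb R\nu_F .$$
Edge directions span the space, so $\alpha=0$ and $B=0$, and the eigenspaces of $A^\top$ give a further admissible splitting. By maximality $A$ is a multiple of the identity. The decision is nonconstant because $p_0>0$ near the origin, so (I) holds. □

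A law in $\mathcal P(\eta,\sigma)$ induces on each factor a law in $\mathcal P(C\eta,C\sigma)$, with a smaller $\kappa$. It therefore suffices to prove Theorem 1 for regular designs, with a union bound over the factors for part (c).

### A.3 Proof of Theorem 1(b)

Part (b) is the case $\theta_1=\theta_0$ of the next statement.

**Proposition A4.** *In a regular design, suppose that $\theta_1\in\Sigma$, that $\|c(\cdot,\xi)-\Phi\theta_1\|\le\tau$ for all $\xi$, and that $\tau+|\theta_1-\theta_0|$ is small. Then every minimiser of $S$ is $\lambda\theta$ with $\lambda>0$, $\theta\in\Sigma$ and $|\theta-\theta_*|\le C\tau^3$.*

*Proof.* **Step 1: the direction.** The SPO+ loss minus the pointwise regret equals
$$[h(2a-c)-(2a-c)\cdot\nabla h(a)]+2[h(a)-a\cdot\nabla h(c)]\ge0 .$$
Thus $\mathcal E\le R\le S$. By (3) and (5), $S(\theta_1)\le C\tau^2$. Apply Lemma A2 to $\theta_1$ and to any point with $S\le C\tau^2$. It shows that such a point is $\lambda\theta$ with $\lambda>0$, $\theta\in\Sigma$ and $|\theta-\theta_1|\le C\tau$.

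Take this point to be the minimiser, and define $\rho$, $f$ and $G$ at $\theta$. Then $\|\rho\|\le C\tau$.

**Step 2: the scale.** For $s>0$ put $\lambda(s)=(1+s)/(2s)$, so that $2\lambda(s)a-c=(a+s\rho)/s$. We also have $\theta\cdot G(t)=f(t)-tf'(t)$. For $s$ in a fixed bounded range and small $\tau$, it follows that
$$\nabla S(\lambda(s)\theta)=2[G(s)-G(-1)],\qquad \theta\cdot\nabla S(\lambda(s)\theta)=-2J(s),\tag{8}$$
where $J(s)=\int_{-1}^stf''(t)\,dt$.

By equivalence of norms and scaling, there is an absolute constant $C_*\ge2$ such that every cubic $Q$ and every $s_0>0$ satisfy
$$\max_{[-s_0,s_0]}|Q|\le C_*s_0^{-2}\int_0^{s_0}t|Q(t)|\,dt .$$
Fix $s_0^2=2C_*$. By (3) and Taylor's theorem there is a cubic $Q$ with $0\le f''\le Q\le f''+C\tau^6$ on $[-1,s_0]$. With $N=\max_{[-s_0,s_0]}|Q|$,
$$J(s_0)\ge2N-\tfrac12N-C\tau^6 .$$

If $J(s_0)\le0$, then $N\le C\tau^6$. Then (4) gives $R(\theta)\le C\tau^6$, and Lemma A2 finishes the proof. Otherwise the convex function $\lambda\mapsto S(\lambda\theta)$ has negative derivative at $\lambda(s_0)$. The minimiser is then $\lambda(s)\theta$ with $0<s<s_0$, and by (8)
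$$G(s)=G(-1),\qquad J(s)=0 .$$

**Step 3: expansion.** Put $M=f''(0)$. Expanding these two equations with (3) gives
$$(1+s)G'(0)+\tfrac12(s^2-1)G''(0)=O(\tau^3),\tag{9}$$
$$\tfrac12(s^2-1)M+\tfrac13(s^3+1)f'''(0)=O(\tau^4).\tag{10}$$

**Step 4: Glaeser's inequality.** Suppose that $\phi\ge0$ and $|\phi''|\le B$ on $[-T,T]$, with $\phi(0)\le BT^2$. Evaluating Taylor's bound at $\pm\sqrt{\phi(0)/B}$ gives $|\phi'(0)|\le\frac32\sqrt{B\phi(0)}$.

For a field $v(z,\xi)$ with $\|v(\cdot,\xi)\|\le1$, apply this on $|x|\le r_0/2$ to
$$\phi(x)=\partial_t^2\,\mathbb E\,h(a+xv+t\rho)\big|_{t=0}.$$
Convexity gives $\phi\ge0$, we have $\phi(0)=M$, and Lemma A1 allows $B=C\tau^2$. Taking $v$ proportional to a column of $\Phi$, and then to $\rho$, yields
$$|G''(0)|\le C\tau\sqrt M,\qquad |f'''(0)|\le C\tau^2\sqrt M .$$

If $M>\tau^4$, then (10) gives $|s-1|\sqrt M\le C\tau^2$. If $M\le\tau^4$, the same bound holds because $s<s_0$. In both cases $|s-1|\,|G''(0)|\le C\tau^3$. By (9), $|\nabla R(\theta)|=|G'(0)|\le C\tau^3$, and Lemma A2(c) concludes. □

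### A.4 Proof of Theorem 1(a) and (c)

**Noise gives curvature.** Under (N), for $\|a-m_0\|\le C\tau$ and $|t|\le1$,
$$\mathbb E[h(a+te)-h(a)]\ge\gamma\sigma^2t^2.\tag{11}$$
To see this, assume $\sigma>0$ and fix a unit vector $D\perp\theta_0$. Let $v=\gamma\sigma\Phi D$, with $\gamma$ so small that $|v|\le\kappa\sigma$. Given $z$, the weights $1\pm v^\top\operatorname{Cov}(e\mid z)^{-1}e$ are nonnegative, have mean one, and give $e$ the mean $\pm v$. Averaging the two Jensen inequalities gives
$$\mathbb E_\xi h(a+te)\ge\tfrac12[h(a+tv)+h(a-tv)].$$
By Lemma A1, the second derivative of $\mathbb E h$ in the direction $\Phi D$ is $D^\top W_bD+O(\tau)\ge\gamma$ along this segment. This proves (11).

**Existence.** Let $U_c(\theta)=\mathbb E[h(\Phi\theta)-\Phi\theta\cdot\nabla h(c)]$. It is nonnegative and positively homogeneous, and $S\ge2U_c-C$. So $S$ is coercive unless $U_c(\theta)=0$ for some unit $\theta$.

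For such a $\theta$, Lemma A1 gives $U(\theta)\le C\tau$. By (6), $\theta$ lies in the cone over $\Sigma$, where ties are null. Hence $\nabla h(c)=\nabla h(\Phi\theta)$ almost surely, and $R(\theta)=0$. But $R(\theta)\ge\mathbb E[h(c)-h(m)]$, which is positive by (11) when $\sigma>0$.

**The bound in (a).** If $\sigma<\eta$ or $\sigma=0$, it follows from (b). Assume therefore that $\eta\le\sigma$ and $\sigma>0$.

Let $\theta\in\Sigma$ satisfy $|\theta-\theta_0|\le C\sigma$, and put $\omega=\eta+|\theta-\theta_0|$. Then $\rho=r-e$, where $r=a-m$ and $\|r\|\le C\omega$. Define $f_e$ and $G_e$ as $f$ and $G$, with $-e$ in place of $\rho$. Both are even by symmetry. Lemma A1, at orders three and four, gives
$$|(f-f_e)'''|+|(G-G_e)'''|\le C\omega\sigma^2\quad\text{on }[-1,1].$$
Even functions contribute nothing to the next two expressions, so
$$|J(1)|+|G(1)-G(-1)-2G'(0)|\le C\omega\sigma^2.\tag{12}$$

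The number $f''(0)$ is the expectation of a positive semidefinite quadratic form in $r-e$. Its cross term vanishes because $\mathbb E_\xi e=0$, so $f''(0)\ge f_e''(0)$. By (11) and (3),
$$f''\ge\gamma\sigma^2\quad\text{on }[-1,2].\tag{13}$$
For $0<s\le2$, (12) and (13) give $\sigma^2|s-1|\le C(|J(s)|+\omega\sigma^2)$. Moreover
$$G(s)-G(-1)=(1+s)G'(0)+[G(1)-G(-1)-2G'(0)]+\int_1^s[G'(t)-G'(0)]\,dt,$$
and the integral is $O(\sigma^2|s-1|)$. With (8) we obtain
$$|\nabla R(\theta)|\le C\big(\omega\sigma^2+|\nabla S(\lambda(s)\theta)|\big).$$
Use Lemma A2(c) and $\omega\le C\eta+|\theta-\theta_*|$, and absorb the last term for small $\sigma$:
$$|\theta-\theta_*|\le C\big(\eta\sigma^2+|\nabla S(\lambda(s)\theta)|\big),\qquad0<s\le2.\tag{14}$$

By Step 1 of Proposition A4, a minimiser $\hat\theta$ of $S$ lies on the ray of such a $\theta$. By (12) and (13), $J(2)>0$, so $\hat\theta=\lambda(s)\theta$ with $s<2$. Its gradient vanishes, and (14) proves (a). We also get $|s-1|\le C\eta$, and hence $|\hat\theta-\theta_0|\le C\eta$.

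**The bound in (c).** A subgradient of the loss in $\theta$ is $2\Phi^\top[\nabla h(2\Phi\theta-c)-\nabla h(c)]$. Its coordinates are finite sums of fixed bounded functions multiplied by indicators of the sets $\{x^*(2\Phi\theta-c)=x\}$. Each such set is defined by boundedly many inequalities that are affine in $\theta$, so these sets form a VC class.

For a uniformly bounded VC class of functions, the expected uniform deviation of empirical means is $O(n^{-1/2})$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). By the bounded differences inequality, with probability at least $1-e^{-L}$ the empirical and population subgradients differ by at most $\delta=C\sqrt{L/n}$ at every $\theta$. Integrating along segments shows that $S_n-S$ is $\delta$-Lipschitz, where $S_n$ is the empirical risk. The condition on $n$ makes $\delta/\sigma^2$ as small a constant as we wish.

Let $\theta'$ lie on the segment from $\hat\theta$ to $\hat\theta_n$, with $|\theta'-\theta_0|\le1/8$. Convexity gives $S_n(\theta')\le S_n(\hat\theta)$, so
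$$S(\theta')\le\min S+\delta\le C\sigma^2 .$$
By Step 1, $\theta'=\lambda\theta$ with $\theta\in\Sigma$, $|\theta-\theta_0|\le C\sigma$ and $|\lambda-1|\le1/8$.

If $|\theta'-\theta_0|=1/8$, then $|\lambda-1|\ge1/9$. By (8), (12) and (13),
$$S(\theta')-S(\theta)=-2\int_1^\lambda J\Big(\frac1{2l-1}\Big)dl\ge\gamma\sigma^2-C\sigma^3>\delta,$$
a contradiction. The segment therefore stays inside this ball, and we may take $\theta'=\hat\theta_n$. Then $\lambda=\lambda(s)$ with $s\in[4/5,4/3]$, and optimality for $S_n$ gives $|\nabla S(\hat\theta_n)|\le\delta$. Now (14) proves (c). □

### A.5 Proof of Theorem 2

We tilt the density of $z$ so that the minimiser of the loss stays in place while the gradient of the regret there becomes large.

**Step 1: the base law.** Choose a unit vector $v$ orthogonal to no edge, and orient the edges so that $\nu_F\cdot v>0$. Fix a small $\iota>0$. Choose even smooth functions $\chi_1,\dots,\chi_4:\mathbb R\to[0,1]$ with disjoint supports in $[-1,1]$ of total length at most $\iota$, such that $\chi_j=1$ on an interval $Y_j\subset(0,1)$. Let $B=\sum_j\|\chi_j\|$. After these choices fix a small $\tau_1>0$, and assume $\eta\le\tau_1$. Put
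$$\sigma'=\min(\sigma,\tau_1),\qquad \varepsilon=\frac\eta{2B},\qquad k=\max\Big\{1,\Big\lfloor\frac{\sigma'}{2\eta}\Big\rfloor\Big\},\qquad t=k\varepsilon .$$
Then $\varepsilon\le t\le\tau_1$ and $t\asymp\min(\tau,1)$.

If $\sigma'\ge2\eta$, let $s_1$ and $s_2$ be uniform on $\varepsilon\{1-k,\dots,k\}$ and $\varepsilon\{1-k,\dots,k-1\}$ respectively. Define $s_3$ and $s_4$ in the same way with $2k$ in place of $k$, all four being independent. If $\sigma'<2\eta$, put $s_1=s_2=\varepsilon$ and $s_3=s_4=2\varepsilon$. In both cases their laws $\mathcal L_j$ satisfy
$$2k\mathcal L_1-(2k-1)\mathcal L_2=\delta_t,\qquad4k\mathcal L_3-(4k-1)\mathcal L_4=\delta_{2t},\tag{15}$$
where the right sides are point masses.

Let $\zeta$ be independent and uniform on the sphere of radius $\sigma/2$. Under $P^\circ$, the context has density $p_0$ and
$$c=u-v\sum_j\chi_j(y)s_j+\zeta .$$
Here $\|g\|\le2B\varepsilon=\eta$. Each $s_j$ is symmetric about its mean, and the centred $s_j$ contribute at most $\sigma/2$ to $\|e\|$. Since $\operatorname{Cov}\zeta=\sigma^2I/(4d)$, we have $P^\circ\in\mathcal P(\eta,\sigma)$.

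**Step 2: the base minimiser.** The law $P^\circ$ is invariant under $y\mapsto-y$. By convexity, (1) has a minimiser $\hat\theta=(\hat A,\hat\alpha,0)$. If $\mathcal E(\hat\theta)\ge\eta^2t^4$, take $P=P^\circ$.

Otherwise apply Lemma A2 to each factor of Lemma A3. Rescaling the factors by positive numbers gives a parameter $\theta=(A,\alpha,0)$ with the same decisions as $\hat\theta$, and
$$|\theta-\theta_0|\le C\big(|\nabla R(\theta_0)|+\eta t^2\big).$$
Since $g$ depends on $y$ alone, (7) gives $|\nabla R(\theta_0)|\le C\int|g(y)|\,dy\le C\iota\varepsilon$. If $\tau_1^2\le\iota/(2B)$, we conclude that
$$|A-I|+|\alpha|\le C\iota\varepsilon,\tag{16}$$
with $C$ independent of $\iota$. In particular $A$ and $\hat A$ are invertible.

For finite convex integrands with finite expectations, every subgradient of the expectation is the expectation of a measurable selection of subgradients (Shapiro et al., 2009, Theorem 7.47). Apply this to the minimisation over $(A,\alpha)$ at $\beta=0$, which involves only $(u,c)$. It gives a bounded function $\psi(u,c)$, almost surely a subgradient of $\ell(\cdot,c)$ at $\hat Au+\hat\alpha$, with
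$$\mathbb E^\circ[\psi u^\top]+2\mu\hat A=0,\qquad\mathbb E^\circ\psi+2\mu\hat\alpha=0.\tag{17}$$

**Step 3: odd tilts.** Let $b$ be odd in $y$ with $\|b\|\le1/2$, and let $P_b$ have density $1+b$ with respect to $P^\circ$. The law of $(u,c)$ is unchanged, so (17) still holds. Define
$$T_\ell(b)=\mathbb E_{P_b}[y\psi]=\mathbb E^\circ[b\,y\psi],\qquad T_R(b)=\nabla_\beta R(\theta)\ \text{ under }P_b .$$
Both are linear maps into $\mathbb R^d$, since they are affine in $b$ and vanish at $b=0$ by symmetry. If $T_\ell(b)=0$, then $\hat\theta$ minimises (1) under $P_b$. By Lemma A2(c), its excess regret under $P_b$ is at least $\gamma|T_R(b)|^2$.

Choose smooth odd functions $\vartheta_j$, supported in $\pm Y_j$, with $\int y\vartheta_j\,dy=1$. For smooth $f$ supported in $\{|w|\le3/4\}$, define an odd tilt $b[f]$ by
$$k\,p_0\,b[f]=[4k\vartheta_3-(4k-1)\vartheta_4](y)\,f(u-2tv)-[2k\vartheta_1-(2k-1)\vartheta_2](y)\,f(u-tv).$$
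Then $\|b[f]\|\le C\|f\|$. By (15), every bounded function $\Psi(u,c)$ satisfies
$$\mathbb E^\circ\big[b[f]\,y\Psi\big]=\frac1k\int\mathbb E_\zeta\big[\Psi(w+2tv,w+\zeta)-\Psi(w+tv,w+\zeta)\big]f(w)\,dw.\tag{18}$$

Take $\Psi=\psi$. Both values are subgradients for almost every $(w,\zeta)$, because the events $s_1=t$ and $s_3=2t$ have positive probability. They belong to the same cost, at predictions that differ by $t\hat Av$. Monotonicity of subgradients gives
$$\hat Av\cdot T_\ell(b[f])\ge0\quad\text{whenever }f\ge0.\tag{19}$$

**Step 4: the regret responds with both signs.** The integral over $u$ in the regret is a smooth function of $\alpha+\beta y$. So we may compute $T_R$ by taking $\Psi=-c\cdot\nabla h(Au+\alpha)$ in (18) and differentiating in $\alpha$:
$$T_R(b[f])=\frac{\Lambda_{2t}[f]-\Lambda_t[f]}k,\qquad\Lambda_s[f]=-\nabla_\alpha\int w\cdot\nabla h\big(A(w+sv)+\alpha\big)f(w)\,dw .$$

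Fix an edge $F$ with direction $\nu$, and a point $w_F$ in the relative interior of $N_F$ with $|w_F|\le1/2$. Near $w_F$, $\nabla h(w)$ is a constant plus $|F|\nu\mathbf 1\{\nu\cdot w>0\}$. Put $\pi(w)=-\nu\cdot(Aw+\alpha)/(\nu\cdot Av)$. For $f$ supported near $w_F$ and $s\in\{t,2t\}$,
$$\Lambda_s[f]=-\frac{|F|\,\nu}{|A^\top\nu|}\int_{\{\pi=s\}}(\nu\cdot w)f(w),$$
where the integral is with respect to surface measure.

On this hyperplane (16) gives $\nu\cdot w=-s\,\nu\cdot Av+O(\iota\varepsilon)\le-\gamma t$, provided $\iota$ was chosen small. Let $\chi\ge0$ be a fixed bump with small support, equal to one near $w_F$. Then $\Lambda_s[\chi]=l_s\nu$ with $l_s\ge\gamma t$.

The functions $f^+=(\pi-t)^2\chi$ and $f^-=(\pi-2t)^2\chi$ are nonnegative and have bounded norm. They satisfy
$$T_R(b[f^+])=\frac{t^2l_{2t}}k\,\nu,\qquad T_R(b[f^-])=-\frac{t^2l_t}k\,\nu .$$

**Step 5: conclusion.** Choose $d$ edges with linearly independent directions $\nu_1,\dots,\nu_d$. Rescaling by positive numbers, Steps 3 and 4 give odd tilts $b_i^\pm$ with
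$$\|b_i^\pm\|\le\tfrac12,\qquad \hat Av\cdot T_\ell(b_i^\pm)\ge0,\qquad T_R(b_i^\pm)=\pm\varrho\nu_i,$$
where $\varrho=\gamma t^3/k=\gamma\varepsilon t^2$.

Choose $x_i\in[0,1]$ so that $b_i=x_ib_i^+-(1-x_i)b_i^-$ satisfies $\hat Av\cdot T_\ell(b_i)=0$. Whatever $x_i$ is, $T_R(b_i)=\varrho\nu_i$. The $d$ vectors $T_\ell(b_i)$ lie in a hyperplane, so $\sum_i\lambda_iT_\ell(b_i)=0$ for some coefficients with $\sum_i|\lambda_i|=1$.

The tilt $b=\sum_i\lambda_ib_i$ then has $\|b\|\le1/2$, $T_\ell(b)=0$ and $|T_R(b)|\ge\gamma\varrho$. Under $P_b$, the parameter $\hat\theta$ minimises (1) and $\mathcal E(\hat\theta)\ge\gamma\eta^2t^4$. □

### A.6 Proof of Theorem 3

For $\ell_+/4$, the integral in (2) is $\frac12\int_{-2r}^0f$. The error bound of the midpoint rule gives $K\le1/6$.

Conversely, let $K=K(\ell)<\infty$, and put $\mathsf m_r(dc)=\ell'(c+r,c)\,dc$. By (2), $\mathsf m_0=0$. By convexity, $\mathsf m_r$ is nondecreasing in $r$. Fix $r>0$, so that $\mathsf m_r\ge0$. By homogeneity, (2) holds for all nonnegative smooth compactly supported $f$.

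Testing (2) with increasingly wide cutoffs of the constant one shows that $\mathsf m_r$ has mass $r$. Next fix a smooth compactly supported $\phi\ge0$ with $\phi(c)=c^2$ on $[-1,1]$ and $|\phi''|\le2$. Test with $T^2\phi((c-x)/T)$ and let $T\to\infty$. Fatou's lemma gives
$$\int(c-x)^2\,d\mathsf m_r\le r(r+x)^2+2Kr^3\quad\text{for every }x .$$
The terms in $x^2$ cancel, so the terms in $x$ must cancel too. Thus
$$\int c\,d\mathsf m_r=-r^2,\qquad\int c^2\,d\mathsf m_r\le(1+2K)r^3 .$$

Take a partition $0=r_0<\dots<r_N=r$. The nonnegative measure $\Delta_i=\mathsf m_{r_i}-\mathsf m_{r_{i-1}}$ has mass $r_i-r_{i-1}$ and barycentre $-(r_i+r_{i-1})$. Therefore
$$\int c^2\,d\mathsf m_r=\sum_i(r_i-r_{i-1})(r_i+r_{i-1})^2+\sum_i\int(c+r_i+r_{i-1})^2\,d\Delta_i .$$
As the mesh tends to zero, the first sum tends to $4r^3/3$. Hence $K\ge1/6$.

If $K=1/6$, the second sum tends to zero. By Cauchy-Schwarz, every Lipschitz $\phi$ then satisfies $\int\phi\,d\mathsf m_r=\int_0^r\phi(-2t)\,dt$. So $\mathsf m_r$ has density $\frac12\mathbf 1_{[-2r,0]}$. The same argument applies to $-\mathsf m_r$ for $r<0$. For almost every $c$, the right derivatives of $\ell(\cdot,c)$ and $\ell_+(\cdot,c)/4$ thus agree at $c+r$ for all rational $r$. These two convex functions differ by a constant. □

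### A.7 Proof of Theorem 4

By (I), $\mathbb E[\Phi^\top\Phi]$ is uniformly nonsingular, so $|\theta_E-\theta_0|\le C\tau$. Radial projection between $\Sigma$ and $\mathcal H$ is therefore bi-Lipschitz near $\theta_0$. In this proof all regret minimisers are rescaled to lie in $\mathcal H$.

Let $\theta\in\mathcal H$ satisfy $|\theta-\theta_*|\le\tau$. Let $R_\theta$ be the regret for the costs $\Phi\theta$, which is minimised at $\theta$. Up to a constant, the regret for the shrunken costs is $(1-t)R_\theta+tR$. Its minimiser $\theta_t$ is within $C\tau$ of $\theta_0$ by Lemma A2(c).

Stationarity along $\mathcal H$ gives
$$(1-t)H_1(\theta_t-\theta)+tH_2(\theta_t-\theta_*)=0,$$
where $H_1$ and $H_2$ are averages of the Hessians of $R_\theta$ and $R$, restricted to the direction space of $\mathcal H$. By Lemma A2(a), both are within $C\tau$ of the restriction of $W_b$, which is uniformly positive definite. Hence
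$$\frac{\theta_t-\theta}t=-[(1-t)H_1+tH_2]^{-1}H_2(\theta-\theta_*)=-(I+O(\tau))(\theta-\theta_*).$$

The shrunken costs are within $Ct\tau$ of $\Phi\theta$ in the norm $\|\cdot\|$. Multiplying all costs by a positive constant only rescales the SPO+ minimisers. We may therefore apply Proposition A4 with $\theta_1$ the radial projection of $\theta$ on $\Sigma$. It gives $|\tilde\theta-\theta_t|\le Ct^3\tau^3$, and so
$$|\theta^{(j+1)}-\theta_*|\le C\tau|\theta^{(j)}-\theta_*|+Ct^2\tau^3 .$$

Proposition A4 also gives $|\theta^{(1)}-\theta_*|\le C\tau^3$. For small $\tau$ all iterates stay within $\tau$ of $\theta_*$, and induction yields
$$|\theta^{(j)}-\theta_*|\le(C\tau)^{j+2}+Ct^2\tau^3 .$$
Lemma A2(c) completes the proof. □
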